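# A Short Proof of the Guarantees for Stochastic Block-Coordinate Gradient Projection in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stochastic block-coordinate gradient projection algorithm of Li, Zhang, Zhu, Zheng, Zhang, and Wu. Their main result gives approximation ratio $p_{\min}/2$ for monotone DR-submodular functions and $p_{\min}\gamma^2/(1+\gamma^2)$ for weakly DR-submodular functions, with error $O(1/\sqrt T)$. We derive both bounds, with the original step sizes and constants, from two one-dimensional inequalities. The proof needs no weighted norm, no ascent lemma, and no smoothness assumption. The same two inequalities give almost sure convergence to a global maximizer under the usual step-size conditions, which corrects the original convergence statement. When the objective is smooth, we also show that the ratio is in fact 1.

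## 1. Introduction

Continuous DR-submodular functions model diminishing returns and can often be maximized approximately although they are not concave [1]. Hassani, Soltanolkotabi, and Karbasi [2] proved that projected stochastic gradient ascent attains the ratio $\gamma^2/(1+\gamma^2)$ for smooth, monotone, weakly DR-submodular functions on a convex set. Later work treats the online problem with bounded gradients [3], curvature [4], and modified gradient oracles [5]. These methods update every coordinate at every step.

Li et al. [6] analyzed a method that updates a random set of coordinates over a product of intervals. Their proof, the only one known to us, extends that of [2]. It introduces a norm weighted by the inverse sampling probabilities and imports a projection inequality for that norm from [7]. It then derives a weighted ascent estimate from smoothness and Young's inequality, combines it with a three-point identity, and applies an imported first-order inequality for submodular functions; see [6, Lemmas 8–11 and (59)].

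Our starting point is that a product of intervals has a largest point $\mathbf u$, which maximizes every monotone function. In each coordinate, we cut the interval between the current iterate and $\mathbf u$ at the *next* iterate. The gain available below the cut is paid for by the value of the next iterate. The gain above the cut is paid for by the decrease in squared distance to $\mathbf u$. We never have to show that a step increases the objective, so smoothness is unnecessary. All the gains are nonnegative, so each sampling probability can be replaced by $p_{\min}$ and no weighted norm is needed. The contributions are the following.

(i) We prove the main guarantees of [6], its Theorems 6 and 7, with the same constants and without the smoothness hypothesis. The only analytic tool is the mean value theorem in one variable.

(ii) We show that the convergence statement [6, Theorem 5] is false as printed, and we deduce a corrected version from the same two inequalities.

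(iii) For smooth objectives, we show that nonnegativity also reduces the classical argument to a few lines and raises the ratio to 1.

Several devices are borrowed. Squaring a reflected recursion is the idea behind Kingman's queueing bound [8]. Sampling marginal gains taken in a fixed order is the idea behind the sampling lemma of Feige, Mirrokni, and Vondrák [9]. The summation over decreasing steps is standard [10], and the supermartingale argument follows the pattern of [11]. To our knowledge, the cut at the next iterate (Lemma 10) and the resulting proof are new.

Sections 2 and 3 fix the setting, Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Mathematical Background

Let $\mathcal X\subset\mathbb R_+^n$ be a product of compact intervals, and let $F:\mathcal X\to\mathbb R_+$ be differentiable. We write $\preceq$ for the coordinatewise order, $\wedge$ for the coordinatewise minimum, and $\|\cdot\|$ for the Euclidean norm.

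The function $F$ is *monotone* if $\mathbf x\preceq\mathbf y$ implies $F(\mathbf x)\le F(\mathbf y)$. It is *weakly DR-submodular* with parameter $\gamma\in(0,1]$ if $\mathbf x\preceq\mathbf y$ implies $\gamma\nabla F(\mathbf y)\preceq\nabla F(\mathbf x)$. The case $\gamma=1$ is *DR-submodularity*. Together, the two properties give

$$
\mathbf 0\preceq\gamma\nabla F(\mathbf y)\preceq\nabla F(\mathbf x)\qquad\text{whenever }\mathbf x\preceq\mathbf y. \tag{1}
$$

We call $F$ *$\beta$-smooth* if $\nabla F$ is $\beta$-Lipschitz. This is assumed throughout [6], but here only in Proposition 8.

## 3. Problem Formulation and Algorithm Design

The problem studied in [6] is

$$
F^*:=\max_{\mathbf x\in\mathcal K}F(\mathbf x),\qquad F=\mathbb E_{\xi\sim\mathcal D}[F_\xi],\qquad \mathcal K=\prod_{i=1}^n[\ell_i,u_i]\subseteq\mathcal X. \tag{2}
$$

The product form of $\mathcal K$ is a hypothesis of [6, Section 3]. For monotone $F$ it gives $F^*=F(\mathbf u)$, so the content of the theorems lies in how the noisy iteration behaves. Let $\delta$ be the diameter of $\mathcal K$.

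From an arbitrary, possibly random, point $\mathbf x(1)\in\mathcal K$, the algorithm computes

$$
x_i(t+1)=\Pi_{[\ell_i,u_i]}\bigl(x_i(t)+\alpha(t)q_i(t)g_i(t)\bigr),\qquad i=1,\dots,n. \tag{3}
$$

Here $\Pi$ is the projection, $\alpha(t)>0$ is the step size, $\mathbf g(t)$ is a stochastic gradient, and $q_i(t)\in\{0,1\}$ has mean $p_i$. Put $Q(t)=\operatorname{diag}(q_1(t),\dots,q_n(t))$ and $p_{\min}=\min_i p_i$. Let $\mathcal F_t$ be the history before $Q(t)$ and $\mathbf g(t)$ are drawn, so that $\mathbf x(t)$ is $\mathcal F_t$-measurable.

*Assumption 1.* The matrix $Q(t)$ is independent of the pair $(\mathcal F_t,\mathbf g(t))$.

*Assumption 2.* The function $F$ is nonnegative, differentiable, monotone, and weakly DR-submodular with parameter $\gamma$.

*Assumption 3.* The error $\mathbf e(t)=\mathbf g(t)-\nabla F(\mathbf x(t))$ satisfies $\mathbb E[\mathbf e(t)\mid\mathcal F_t]=\mathbf 0$ and $\mathbb E\|\mathbf e(t)\|^2\le\mu^2$.

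These are the assumptions of [6], with smoothness and independence between coordinates omitted.

## 4. Main Results

Theorems 5–7 carry the numbers of their counterparts in [6]. We begin with convergence.

*Definition 4.* A point $\mathbf x\in\mathcal K$ is *stationary* if $\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\le0$ for every $\mathbf y\in\mathcal K$.

Theorem 5 of [6] asserts almost sure convergence to a stationary point whenever $0<\alpha(t)<2/\beta$. For a counterexample, take $\mathcal K=[0,1]$, $F(x)=2+x$, and $\beta=p_1=\alpha(t)=1$. Let the $g(t)$ be independent and uniform on $\{3,-1\}$, corresponding to $F_\xi(x)=F(x)\pm2x$. Then $x(2),x(3),\dots$ are independent and uniform on $\{0,1\}$, so almost surely they do not converge. The statement becomes true under the usual conditions on the steps.

**Theorem 5.** *Under Assumptions 1–3, suppose that $p_{\min}>0$, $\sum_t\alpha(t)=\infty$, and $\sum_t\mu^2\alpha(t)^2<\infty$. Then, with probability 1, $\mathbf x(t)$ converges to a global maximizer of $F$ on $\mathcal K$, and hence to a stationary point.*

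The next two theorems are the main guarantees. In both, $\beta\ge0$ is arbitrary.

**Theorem 6.** *Under Assumptions 1–3, let $\gamma=1$ and $\alpha(t)=1/(\beta+\sqrt t)$. Independently of the iterates, let $\tau$ take each of the values $1,T+1$ with probability $1/(2T)$ and each of $2,\dots,T$ with probability $1/T$. Then*

$$
\mathbb E[F(\mathbf x(\tau))]\ge\frac{p_{\min}}2F^*-\frac12\left(\frac{\delta^2\beta}{2T}+\frac{\delta^2}{2\sqrt T}+\frac{\mu^2}{\sqrt T}\right). \tag{4}
$$

This law of $\tau$ is the one used in the proof in [6]. The weights printed in the statement there do not sum to 1 when $T>2$. Remark 11 proves (4) for the other natural reading as well.

**Theorem 7.** *Under Assumptions 1–3, let $\alpha(t)=1/(\beta+\sqrt t)$, and let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the iterates. Then*

$$
\mathbb E[F(\mathbf x(\tau))]\ge\frac{\gamma^2}{1+\gamma^2}\left(p_{\min}-\frac1{\gamma T}\right)F^*-\frac{\gamma}{1+\gamma^2}\left(\frac{\delta^2(\beta+\sqrt T)}{2T}+\frac{\mu^2}{\sqrt T}\right). \tag{5}
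$$

Both ratios are therefore reached within additive error $\epsilon$ after $O(1/\epsilon^2)$ iterations. They are called tight in [6], but under the hypotheses of that paper they can be improved. Write

$$
C_T:=\tfrac12\delta^2(\beta+\sqrt T)+\mu^2\sqrt T .
$$

**Proposition 8.** *In the setting of Theorem 7, suppose also that $F$ is $\beta$-smooth and $p_{\min}>0$. Then*

$$
\mathbb E[F(\mathbf x(\tau))]\ge F^*-\frac{F^*+C_T}{\gamma p_{\min}T}. \tag{6}
$$

## 5. Performance Analysis

When $t$ is fixed, we write $\mathbf x=\mathbf x(t)$, $\mathbf y=\mathbf x(t+1)$, and $\mathbf h=\nabla F(\mathbf x)\succeq\mathbf 0$, and we omit $t$ from $\alpha,Q,q_i,\mathbf g,\mathbf e$. Set

$$
f_t=\mathbb E[F(\mathbf x)],\qquad D_t=\mathbb E\|\mathbf u-\mathbf x\|^2\in[0,\delta^2],\qquad r_t=\mathbb E\sum_i q_ih_i(u_i-y_i)\ge0 .
$$

The first lemma bounds $r_t$ from above, and the second bounds it from below. Both hold under Assumptions 1–3 for any positive step sizes.

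**Lemma 9.** *For every $i$,*

$$
(u_i-y_i)^2+2\alpha q_ih_i(u_i-y_i)\le(u_i-x_i-\alpha q_ie_i)^2. \tag{7}
$$

*Consequently,*

$$
r_t\le\frac{D_t-D_{t+1}}{2\alpha(t)}+\frac{\alpha(t)\mu^2}{2}. \tag{8}
$$

*Proof.* If $y_i=u_i$, the left side of (7) is zero. Otherwise the projection in (3) did not decrease its argument, so $y_i\ge x_i+\alpha q_i(h_i+e_i)$. Thus

$$
0\le(u_i-y_i)+\alpha q_ih_i\le u_i-x_i-\alpha q_ie_i. \tag{9}
$$

Squaring and discarding $(\alpha q_ih_i)^2$ gives (7). To get (8), sum over $i$ and take expectations, using $\mathbb E[q_ie_i\mid\mathcal F_t]=0$ and $\mathbb E\|Q\mathbf e\|^2\le\mu^2$. □

**Lemma 10.** *With $\mathbf z=\mathbf x\wedge\mathbf y$, we have*

$$
\gamma p_{\min}(F^*-f_t)\le f_{t+1}-\mathbb E[F(\mathbf z)]+r_t. \tag{10}
$$

*Proof.* Raise $\mathbf x$ to $\mathbf u$, and $\mathbf z$ to $\mathbf y$, one coordinate at a time. Along the $i$th moves, $F$ takes the values

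$$
A_i(s)=F(u_1,\dots,u_{i-1},s,x_{i+1},\dots,x_n),\qquad B_i(s)=F(y_1,\dots,y_{i-1},s,z_{i+1},\dots,z_n).
$$

The gains $a_i=A_i(u_i)-A_i(x_i)$ and $b_i=B_i(y_i)-B_i(z_i)$ are nonnegative. They sum to $F^*-F(\mathbf x)$ and $F(\mathbf y)-F(\mathbf z)$, respectively.

By (1), on $[x_i,u_i]$ we have both $\gamma A_i'\le B_i'$ and $\gamma A_i'\le h_i$. If $y_i\ge x_i$, apply the first bound on $[x_i,y_i]=[z_i,y_i]$ and the second on $[y_i,u_i]$. If $y_i<x_i$, apply the second on all of $[x_i,u_i]$. In either case,

$$
\gamma a_i\le b_i+h_i(u_i-y_i).
$$

Multiply by $q_i$, use $q_ib_i\le b_i$, sum over $i$, and take expectations. This gives (10), because $a_i\ge0$ depends only on $\mathbf x$, and so $\mathbb E[q_ia_i]=p_i\mathbb E[a_i]\ge p_{\min}\mathbb E[a_i]$. □

The two guarantees now follow from a single summation.

*Proof of Theorems 6 and 7.* Since $1/\alpha(t)$ is nondecreasing and $0\le D_t\le\delta^2$,

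$$
\sum_{t=1}^T\frac{D_t-D_{t+1}}{\alpha(t)}\le\frac{D_1}{\alpha(1)}+\sum_{t=2}^TD_t\left(\frac1{\alpha(t)}-\frac1{\alpha(t-1)}\right)\le\frac{\delta^2}{\alpha(T)}. \tag{11}
$$

Also $\sum_{t\le T}\alpha(t)\le\sum_{t\le T}t^{-1/2}\le2\sqrt T$, so (8) gives $\sum_{t\le T}r_t\le C_T$. Summing (10) and using $F(\mathbf z)\ge0$, we obtain

$$
\sum_{t=1}^T\bigl(\gamma p_{\min}f_t+f_{t+1}\bigr)\ge\gamma p_{\min}TF^*-C_T. \tag{12}
$$

In Theorem 6, the left side is at most $\sum_{t\le T}(f_t+f_{t+1})=2T\,\mathbb E[F(\mathbf x(\tau))]$. Dividing by $2T$ gives (4).

In Theorem 7, the left side is at most $(\gamma+1/\gamma)T\,\mathbb E[F(\mathbf x(\tau))]+F^*$, because $\gamma p_{\min}+1\le\gamma+1/\gamma$ and $f_{T+1}\le F^*$. Subtracting $F^*$ and dividing by $(\gamma+1/\gamma)T$ gives (5). □

This completes the proof of the main guarantees. The rest of the section proves the supplementary statements.

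*Proof of Theorem 5.* Fix $i$. By (7),

$$
M_t=(u_i-x_i(t))^2-\sum_{s<t}\alpha(s)^2e_i(s)^2
$$

is a supermartingale for $(\mathcal F_t)$, and $\mathbb E|M_t|\le\delta^2+\sum_s\mu^2\alpha(s)^2<\infty$. By Doob's theorem, a supermartingale bounded in $L^1$ converges almost surely. The nonnegative series $\sum_s\alpha(s)^2e_i(s)^2$ has finite mean, so it also converges almost surely. Hence $(u_i-x_i(t))^2$ converges. Since $x_i(t)\le u_i$, it follows that $\mathbf x(t)$ has an almost sure limit $\bar{\mathbf x}\in\mathcal K$.

By (8), $\sum_t\alpha(t)r_t<\infty$, so $\liminf_t r_t=0$. By bounded convergence, $f_t$ and $\mathbb E[F(\mathbf x(t)\wedge\mathbf x(t+1))]$ both tend to $\mathbb E[F(\bar{\mathbf x})]$. Thus (10) gives $\mathbb E[F(\bar{\mathbf x})]\ge F^*$, and $F(\bar{\mathbf x})=F^*$ almost surely. A maximizer over a convex set is stationary. □

For smooth $F$, we use the classical one-step estimates, as in [2].

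*Proof of Proposition 8.* The mean value theorem and (1) give $\gamma(F^*-F(\mathbf x))\le\langle\mathbf h,\mathbf u-\mathbf x\rangle$. (This says that $-F$ is weakly quasi-convex in the sense of [12].) Every term of this inner product is nonnegative, so

$$
\gamma p_{\min}(F^*-f_t)\le\mathbb E\langle Q\mathbf h,\mathbf u-\mathbf x\rangle=\mathbb E\langle Q\mathbf g,\mathbf u-\mathbf x\rangle .
$$

Put $\mathbf s=\mathbf y-\mathbf x$, so that $Q\mathbf s=\mathbf s$. As in Lemma 9, $\alpha q_ig_i\le s_i$ unless $y_i=u_i$. Therefore

$$
\langle Q\mathbf g,\mathbf u-\mathbf y\rangle\le\frac{\langle\mathbf s,\mathbf u-\mathbf y\rangle}{\alpha}=\frac{\|\mathbf u-\mathbf x\|^2-\|\mathbf u-\mathbf y\|^2-\|\mathbf s\|^2}{2\alpha}.
$$

Smoothness and Young's inequality give

$$
\langle Q\mathbf g,\mathbf s\rangle=\langle\mathbf h+\mathbf e,\mathbf s\rangle\le F(\mathbf y)-F(\mathbf x)+\frac{\beta+\sqrt t}{2}\|\mathbf s\|^2+\frac{\|\mathbf e\|^2}{2\sqrt t}.
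$$

When the last two displays are added, the terms in $\|\mathbf s\|^2$ cancel. Taking expectations and summing with (11) yields

$$
\gamma p_{\min}\sum_{t=1}^T(F^*-f_t)\le f_{T+1}-f_1+C_T, \tag{13}
$$

which implies (6). □

Inequality (13) also implies (12). It thus gives a second short proof of Theorems 6 and 7 under the original hypotheses of [6].

*Remark 11.* Bound (4) also holds for the law in [2], where $T\ge2$ and $\tau$ takes each of $1,T$ with probability $1/(2(T-1))$ and each intermediate value with probability $1/(T-1)$.

Put $v=u_i-y_i$ and $w=u_i-x_i-\alpha q_ie_i$. Multiplying (9) by $v$ gives $\alpha q_ih_iv\le wv-v^2$, which is also true when $v=0$. Let $\theta_t=(T-t)/(T-t+1)$. For $t<T$, we have $2wv\le\theta_tw^2+v^2/\theta_t$ and $2-1/\theta_t=\theta_{t+1}$, so

$$
2\alpha(t)r_t\le\theta_tD_t-\theta_{t+1}D_{t+1}+\theta_t\alpha(t)^2\mu^2 .
$$

Since $0\le\theta_t\le1-1/T$, the argument of (11) applied to $\theta_tD_t$ gives $\sum_{t<T}r_t\le(1-1/T)C_T$. Summing (10) with $\gamma=1$ now gives $\sum_{t<T}(f_t+f_{t+1})\ge(T-1)(p_{\min}F^*-C_T/T)$. Dividing by $2(T-1)$ yields (4).

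## 6. Conclusion

The approximation guarantees of [6] follow from two scalar inequalities and one summation, and they hold without smoothness. The same inequalities give almost sure convergence to a global maximizer once the step-size conditions are corrected. With smoothness, the ratio improves to 1. The arguments use the product constraint assumed in [6], and they make no claim about general convex constraints, for which the ratio $1/2$ of gradient ascent is tight [2].

## References

[1] A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause, "Guaranteed non-convex optimization: Submodular maximization over continuous domains," arXiv:1606.05615.

[2] H. Hassani, M. Soltanolkotabi, and A. Karbasi, "Gradient methods for submodular maximization," in *Advances in Neural Information Processing Systems*, pp. 5841–5851, 2017, arXiv:1708.03949.

[3] L. Chen, H. Hassani, and A. Karbasi, "Online continuous submodular maximization," arXiv:1802.06052.

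[4] O. Sadeghi and M. Fazel, "Fast first-order methods for monotone strongly DR-submodular maximization," arXiv:2111.07990.

[5] Q. Zhang, Z. Wan, Z. Deng, Z. Chen, X. Sun, J. Zhang, and Y. Yang, "Boosting gradient ascent for continuous DR-submodular maximization," arXiv:2401.08330.

[6] Z. Li, M. Zhang, J. Zhu, R. Zheng, Q. Zhang, and Q. Wu, "Stochastic block-coordinate gradient projection algorithms for submodular maximization," *Complexity*, vol. 2018, Article ID 2609471, 2018.

[7] C. Singh, A. Nedić, and R. Srikant, "Random block-coordinate gradient projection algorithms," in *Proceedings of the 53rd IEEE Conference on Decision and Control*, pp. 185–190, 2014.

[8] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[9] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM Journal on Computing*, vol. 40, no. 4, pp. 1133–1153, 2011.

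[10] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proceedings of the 20th International Conference on Machine Learning*, pp. 928–936, 2003.

[11] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.

[12] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *Journal of Machine Learning Research*, vol. 19, no. 29, pp. 1–44, 2018.
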